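# Monotone Loop-Free Methods for Sampling from Gamma, Beta, Poisson and Binomial Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

Exact generators are constructed for the gamma, beta, Poisson, binomial and negative binomial distributions. In real arithmetic they need a fixed number of elementary operations for all parameter values, and for fixed random input their output is monotone in every parameter. They rest on one random triple whose law contains no parameter. Given such triples, Poisson and binomial deviates, and gamma deviates of shape at least one, need only arithmetic, comparisons, rounding and square roots. The triple can be computed without a loop from five uniform deviates, by a formula whose length is an absolute constant that is not evaluated here. A short explicit rejection method for the triple is also given.

*Key words and phrases:* Random numbers, exact sampling, monotone coupling, common random numbers, one-liners.

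Für Gamma-, Beta-, Poisson-, Binomial- und negative Binomialverteilungen werden exakte Verfahren angegeben, die in reeller Arithmetik mit einer festen Anzahl elementarer Operationen auskommen. Bei festgehaltenen Zufallszahlen hängt das Ergebnis monoton von jedem Parameter ab.

## 1. Introduction

Ahrens and Dieter [1] gave exact generators whose parameters may change from one call to the next. Their gamma and beta deviates can be had in bounded expected time. Their recursive Poisson and binomial methods take time logarithmic in the main parameter. Bounded expected time was later reached for all these families [2, 3, 5, 11, 12, 14]. Devroye [6] asked whether a fixed number of elementary operations could suffice. Greaves [9, 10] recently showed that it does, with three uniform deviates for each of the gamma, Poisson and binomial families. Devroye [7] then simplified the gamma case.

Variable parameters raise a second requirement. When a simulation is repeated with the same random numbers and a larger mean, the sample should not decrease [16]. Such monotonicity makes the expected distance between the two samples equal to the difference of their means, which is the least possible value. Inversion is monotone, but it needs a search or the numerical inversion of a special function (compare [8]). The loop-free methods of [7, 10] switch between a proposal and a fallback by a test that depends on the parameters, and no monotonicity is claimed for them.

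The present article meets both requirements at once. For $a>0$ and real $z$ put

$$x(a,z)=\tfrac14\left(z+\sqrt{z^2+4a}\right)^2. \tag{1.1}$$

This is the positive solution of $a=x-z\sqrt x$, and it increases strictly in both arguments. A random triple $(\xi,\eta,\tau)$ with $\xi\le\eta$ and $\tau\ge1$ is called *basic* if, for every $a\ge1$,

$$X(a)=x(a,Z(a)),\qquad Z(a)=\begin{cases}\xi& (a\le\tau)\\ \eta& (a>\tau)\end{cases} \tag{1.2}$$

has the gamma $(a)$ distribution.

**Theorem:** *A basic triple can be computed from five independent uniform deviates by a fixed number of elementary operations. Given independent basic triples, the algorithms in Table M sample exactly from the listed distributions. Each uses the listed resources and a fixed number of arithmetic operations, comparisons and integer parts. For fixed random input, each is monotone as indicated throughout its parameter range.*

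Table M. *Work after the triples have been drawn*

| Algorithm | Distribution | Triples | Square roots | Further uniforms, each raised to a power | Monotonicity |
|---|---|---|---|---|---|
| GJ | gamma, $a\ge1$ | 1 | 1 | 0 | up in $a$ |
| GA | gamma, $a>0$ | 1 | 1 | 1 | up in $a$ |
| BJ | beta, $a,b>0$ | 2 | 2 | 2 | up in $a$, down in $b$ |
| PJ | Poisson, $\mu\ge0$ | 1 | 1 | 0 | up in $\mu$ |
| BQ | binomial, $n\ge1$, $0\le p\le1$ | 2 | 6 | 0 | up in $n$ and $p$ |
| NJ | negative binomial, $a>0$, $0<p\le1$ | 2 | 2 | 1 | up in $a$, down in $p$ |

For example,

$$N(\mu)=\max\left\{0,\ \left\lfloor\operatorname{median}\left(\mu-\xi\sqrt\mu,\ \tau,\ \mu-\eta\sqrt\mu\right)\right\rfloor\right\} \tag{1.3}$$

is exactly Poisson $(\mu)$ for every $\mu\ge0$. The triples can be prepared before any parameter is known. In GJ, PJ and BQ no transcendental function remains to be evaluated afterwards.

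In two respects the result is less economical than [10]. It uses more uniform deviates, and the length of the loop-free formula for the triple depends on an absolute constant that is shown to exist but is not computed. The rejection method of Section 2 has explicit constants and is the one intended for use. No timing experiments are reported.

Section 2 constructs a basic triple, and Section 3 removes the loops. Sections 4–8 treat the five families and complete the proof of the theorem. The conventions are these:

1. Real arithmetic is exact. The *elementary operations* are arithmetic, comparison, integer part, square root, exp, ln, the trigonometric functions and arctan.
2. "Generate $u$" draws a new independent uniform deviate from $(0,1)$. "Deliver" returns a result and stops.
3. $\varphi$ is the standard normal density, and $v_\pm=\max(\pm v,0)$.

## 2. Basic Triples

Let $G$ be gamma $(a)$ with $a\ge1$. The substitution $z=2\sqrt a\sinh t$ gives $x(a,z)=ae^{2t}$ and $\partial x/\partial z=x/(\sqrt a\cosh t)$. Hence $(G-a)/\sqrt G$ has the density

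$$f(a,z)=\kappa(a)\,g(a,z),\qquad \kappa=\frac{a^{a-1/2}e^{-a}}{\Gamma(a)},\qquad g=\frac{e^{-\Lambda}}{\cosh t},\qquad \Lambda=a(e^{2t}-1-2t). \tag{2.1}$$

A triple is basic exactly when $Z(a)$ has this density for every $a\ge1$.

Write $T=\tanh t$. At fixed $z$ one has $\partial t/\partial a=-T/(2a)$. Since $(1-T)(e^{2t}-1)=2T$, it follows that $\partial\Lambda/\partial a=-2(t-T)$. Therefore

$$D:=\frac{\partial f}{\partial a}=fs,\qquad s=c+h,\qquad h=2(t-T)+\frac{T^2}{2a},\qquad c=\frac{\kappa'}{\kappa}=\ln a-\frac1{2a}-\psi(a), \tag{2.2}$$

where $\psi=\Gamma'/\Gamma$. Binet's formula [18, §12.32] states that

$$c(a)=\int_0^\infty\frac{2v\,dv}{(v^2+a^2)(e^{2\pi v}-1)},\qquad\text{so that}\qquad 0<c(a)<\frac1{12a^2}. \tag{2.3}$$

By Stirling's formula, $\kappa$ thus increases to $\varphi(0)$. In particular $f\le\varphi(0)$.

From now on $\varepsilon=a^{-1/2}$ and $d(\varepsilon,z)=a^{3/2}D(a,z)$.

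**Lemma 2.1:** *The functions $g$, $a^{3/2}h$, $\kappa$ and $a^{3/2}c$ extend continuously to $(\varepsilon,z)\in[0,1]\times\mathbb R$. Their values at $\varepsilon=0$ are $e^{-z^2/2}$, $z^3/12$, $\varphi(0)$ and $0$. With an absolute constant $C$,*

$$g\,(1+a^{3/2}|h|)\le C(1+|z|)^{-5/2}. \tag{2.4}$$

*For $z\ge0$ one has $d(\varepsilon,z)\le M(z):=\varphi(z)(2+3z^2+2z^3)/24$.*

**Proof:** The limits follow from (2.3) and from $\sinh t=\varepsilon z/2$ by Taylor expansion, locally uniformly in $z$. The inequalities $|t-T|\le|\sinh t|^3/3$ and $|T|\le|\sinh t|$ give

$$a^{3/2}|h|\le |z|^3/12+z^2/8.$$

For $z\ge0$ one has $\Lambda\ge2a\sinh^2t=z^2/2$, because $\sinh2t\ge2t$. This proves the bound $M$, and also (2.4) for $z\ge0$.

For $z<0$ note that $e^{-\Lambda}\le e^{a-2a|t|}$, that $e^{|t|}\ge|z|/\sqrt a$, and that $\Lambda$ increases with $a$. Let $z\to-\infty$. If $a\ge3$, comparison with $a=3$ gives $g=O(|z|^{-6})$ uniformly. If $1\le a\le3$, then $g=O(|z|^{-3})$ and $h=O(\ln|z|)$. Both cases yield (2.4). ∎

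Thus $d$ is continuous and uniformly $O((1+|z|)^{-5/2})$, with $d(0,z)=z^3\varphi(z)/12$. Consequently

$$\int_{-\infty}^\infty d(\varepsilon,z)\,dz=0,\qquad \varphi(z)-f(a,z)=\int_a^\infty D(v,z)\,dv=2\int_0^{a^{-1/2}}d(\varepsilon,z)\,d\varepsilon. \tag{2.5}$$

The next lemma is the reason for dividing $G-a$ by $\sqrt G$ rather than by $\sqrt a$. (Monotonicity in $a$ of the tail probabilities of $G-a$ itself was studied by Pinelis [15].)

**Lemma 2.2:** *Let $a\ge1$.*

*(i) The function $s(a,\cdot)$ has exactly one zero. The zero lies in $(-2,0)$, and $s$ is negative to its left and positive to its right.*

*(ii) There is an absolute $\gamma>0$ such that $a^{3/2}|s|\ge\gamma$ for $z\notin(-2,1)$.*

*(iii) $s\le1/(8a^2)$ for $z<0$.*

**Proof:** One has $\partial s/\partial t=T\left(2T+(1-T^2)/a\right)$. The bracket increases from $-2$ to $1/a$ on $-1<T<0$ and is positive for $T\ge0$. So $s$ first increases from $-\infty$, then decreases to $s(a,0)=c>0$, and increases again for $z>0$. It has one zero, which is negative, and it increases to the left of that zero.

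At $z=-2$ put $v=-T=(a+1)^{-1/2}$. Since $3/(2k+3)\ge(3/5)^k$,

$$-2(t-T)=2\sum_{k\ge0}\frac{v^{2k+3}}{2k+3}\ge\frac{2v^3}{3(1-3v^2/5)}=\frac{2}{3\sqrt{a+1}\,(a+2/5)}.$$

After multiplication by $a^{3/2}$ the last expression increases with $a$. The positive terms of $a^{3/2}s$ satisfy $a^{3/2}T^2/(2a)=\sqrt a/(2a+2)\le1/4$ and $a^{3/2}c\le1/12$. Hence

$$a^{3/2}s(a,-2)\le\frac13-\frac{10}{21\sqrt2}<0,$$

because $10/7>\sqrt2$. This proves (i), and (ii) for $z\le-2$.

For $z\ge1$ one has $a^{3/2}s(a,z)\ge a^{3/2}s(a,1)$. The right side is a positive continuous function of $\varepsilon\in[0,1]$, which completes (ii).

For $z<0$ and $v=-T$ one has $h\le-2v^3/3+v^2/(2a)\le1/(24a^3)$. Together with (2.3) this gives (iii). ∎

As $a$ grows, mass therefore leaves on the left and arrives on the right. The two rates agree by (2.5); call their common value $m(a)=\int D_+\,dz=\int D_-\,dz$. It remains to see that no mass has to move twice. Put

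$$\rho(z)=\varphi(z)-\int_1^\infty D_+(a,z)\,da.$$

By Lemma 2.2 and (2.5),

$$\rho=\varphi\ \ (z\le-2),\qquad \rho\ge\varphi(0)\left(e^{-2}-\tfrac18\right)>0\ \ (-2<z<0),\qquad \rho=f(1,\cdot)\ \ (z\ge0). \tag{2.6}$$

**Lemma 2.3:** *Give the triples $(z,z,1)$ the density $\rho(z)$. Give the triples $(\xi,\eta,\tau)$ with $\tau>1$ the density $D_-(\tau,\xi)D_+(\tau,\eta)/m(\tau)$. The sum of these two measures is the law of a basic triple.*

**Proof:** Both measures are nonnegative, and the second is carried by $\xi<\eta$ according to Lemma 2.2 (i). Under their sum $Z(a)$ has the density

$$\rho(z)+\int_a^\infty D_-(v,z)\,dv+\int_1^aD_+(v,z)\,dv=\varphi(z)-\int_a^\infty D(v,z)\,dv=f(a,z).$$

In particular the total mass is one. ∎

Under this law $\eta$ is standard normal, which suggests drawing it first. The following algorithm evaluates $\Gamma$ and $\psi$ through $D$.

**Algorithm TR** (*Triple by Rejection*)

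1. Take a standard normal deviate $\eta$. If $\eta\le-2$ go to 6. If $\eta\ge0$ go to 3.
2. Generate $u,u^*$ and set $\tau\leftarrow1/u$. If $u^*\varphi(\eta)<\tau^2D(\tau,\eta)$ go to 5, otherwise go to 6.
3. Generate $u$. If $u\varphi(\eta)\le f(1,\eta)$ go to 6.
4. Generate $u,u^*$ and set $\tau\leftarrow u^{-2}$. If $u^*M(\eta)>\tau^{3/2}D(\tau,\eta)$ repeat this step.
5. Generate $u_1,\dots,u_4,u^*$. Set $y\leftarrow-\frac12\ln(u_1u_2u_3u_4)$, $r\leftarrow y/\sqrt\tau$ and $\xi\leftarrow-2\sqrt\tau\sinh r$. If $\frac23u^*\varphi(0)r^3e^{1-2y}\le-D(\tau,\xi)\cosh r$ deliver $(\xi,\eta,\tau)$, otherwise repeat this step.
6. Deliver $(\eta,\eta,1)$.

**Lemma 2.4:** *Algorithm TR samples from the law in Lemma 2.3. On average Step 4 is executed fewer than $0.35$ times and Step 5 fewer than $1.09$ times. Moreover, $P(\xi=\eta)>3/4$.*

**Proof:** In Step 2 one has $\tau^2D\le\varphi(0)/8<\varphi(\eta)$, and in Step 4 one has $\tau^{3/2}D\le M$. By (2.5), Step 5 is therefore reached with $(\tau,\eta)$ of density $D_+$, and Step 6 with $\eta$ of density $\rho$.

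In Step 5, $y$ has a density proportional to $y^3e^{-2y}$. The target $D_-(\tau,\xi)\,d\xi$ equals $2\kappa e^{-\Lambda}s_-\,dy$, with $t=-r$. Here $s_-\le2(r-\tanh r)\le2r^3/3$. Since $(e^{-v}-1+v)/v^2$ decreases in $v$ and $r\le y$, one also has $\Lambda\ge e^{-2y}-1+2y\ge2y-1$. So $\frac43\varphi(0)r^3e^{1-2y}$ is a majorant, and Step 5 is the corresponding rejection test.

This majorant has the integral $\frac12e\varphi(0)\tau^{-3/2}$. Step 5 is reached with $\tau$ of density $m(\tau)$, and the mean number of trials is then that integral divided by $m(\tau)$. The overall mean is thus $e\varphi(0)<1.09$. For Step 4 the same argument gives $2\int_0^\infty M\,dz=(5/2+4\varphi(0))/12<0.35$.

Finally, $P(\xi<\eta)=\iint D_+\le(1/2-1/e)+2\varphi(0)/8<1/4$. ∎

## 3. Basic Triples without Loops

The plan is to carry out the construction of Section 2 on a finite random grid. All discretization errors will have mean zero, and one extra point will absorb them.

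Three known devices are used. They are the randomly shifted quadrature rule [4], the acceptance-complement principle of Kronmal and Peterson [13], and Greaves's replacement of $1/\Gamma(a)$ by an unbiased elementary estimate [10]. Here they have to produce the right law for all $a$ simultaneously, with at most one jump, and that jump upward.

For an integer $L$ and $0<u<1$ let

$$y_i(u)=\tan\pi\left(\frac{i-u}L-\frac12\right),\qquad w_i(u)=\frac\pi L\left(1+y_i(u)^2\right)\qquad(i=1,\dots,L).$$

This rule has two properties.

**(Q1)** If $u$ is uniform and $F$ is integrable, then $\sum w_iF(y_i)$ has the expectation $\int F$.

**(Q2)** Let $F(\varepsilon,y)$ be continuous on $[0,1]\times\mathbb R$ and uniformly $O((1+|y|)^{-5/2})$. Then $\sum_{y_i\in I}w_iF(\varepsilon,y_i)\to\int_IF\,dy$ as $L\to\infty$, uniformly in $\varepsilon$, $u$ and the interval $I$.

Both follow from the substitution $y=\tan\pi(v-\frac12)$. In (Q2) it produces Riemann sums of a function that is continuous on $[0,1]^2$.

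**Lemma 3.1:** *Let*

$$Q(\varepsilon,y)=\frac1{2\pi}\prod_{j=1}^4(1+j\varepsilon^2)\cdot(1+\varepsilon^2y^2)^{-(a+5)/2}\cos\left((a+5)\arctan\varepsilon y-\frac y\varepsilon\right),\qquad a=\varepsilon^{-2}.$$

*Then $Q$ and $Q_\varepsilon=\partial Q/\partial\varepsilon$ extend to functions satisfying the hypothesis of (Q2), and*

$$\kappa=\int Q\,dy,\qquad a^{3/2}\kappa'=-\tfrac12\int Q_\varepsilon\,dy.$$

**Proof:** The gamma $(a+5)$ density at the point $a$ equals $\varepsilon\kappa/\prod_{j=1}^4(1+j\varepsilon^2)$. By Fourier inversion it also equals $\frac\varepsilon{2\pi}\int W\,dy$, where

$$W=e^{-iy/\varepsilon}(1-i\varepsilon y)^{-a-5}=(1-i\varepsilon y)^{-5}\exp\left(-y^2\int_0^1\frac{v\,dv}{1-i\varepsilon yv}\right).$$

Taking real parts gives the first identity.

The last expression for $W$ is smooth up to $\varepsilon=0$ and shows that $|\partial W/\partial\varepsilon|\le(5|y|+|y|^3/3)|W|$. By Bernoulli's inequality with the exponent $(a+5)/6\ge1$,

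$$|W|=(1+y^2/a)^{-(a+5)/2}\le(1+y^2/6)^{-3}.$$

So $Q$ and $Q_\varepsilon$ are uniformly $O((1+|y|)^{-3})$. Differentiation under the integral, with $d\varepsilon/da=-\varepsilon^3/2$, gives the second identity. ∎

Since $d=g\,(a^{3/2}\kappa'+\kappa\,a^{3/2}h)$, define the elementary function

$$\hat d(\varepsilon,z;u)=g(a,z)\sum_{l=1}^Lw_l(u)\left(-\tfrac12Q_\varepsilon(\varepsilon,y_l(u))+a^{3/2}h(a,z)\,Q(\varepsilon,y_l(u))\right).$$

For uniform $u$ its expectation is $d(\varepsilon,z)$, by (Q1). By (Q2), for all $\varepsilon$, $z$ and $u$,

$$|\hat d-d|\le\delta_L\,g\,(1+a^{3/2}|h|),\qquad\text{where }\delta_L\to0. \tag{3.1}$$

**Algorithm TL** (*Triple without Loops; $L$ is fixed, so all sums and lists can be written out*)

1. Generate $u_0,\dots,u_4$. Set $z_0\leftarrow u_0$. For $i=1,\dots,L$ set $z_i\leftarrow y_i(u_1)$, $w_i\leftarrow w_i(u_1)$, $\varepsilon_i\leftarrow(i-u_2)/L$ and $\tau_i\leftarrow\varepsilon_i^{-2}$.
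2. For $1\le i,j\le L$ set $\Delta_{ij}\leftarrow\frac2Lw_i\,\hat d(\varepsilon_j,z_i;u_3)$. Set $\Delta_{0j}\leftarrow-\sum_{i\ge1}\Delta_{ij}$.
3. For $i\ge1$ set
$$p_i\leftarrow\begin{cases}w_i\varphi(z_i)-\sum_j\Delta_{ij}&(z_i<0)\\ w_i\left(f(1,z_i)-\frac1{10}\right)&(0\le z_i<1)\\ w_if(1,z_i)&(z_i\ge1).\end{cases}$$
Set $p_0\leftarrow1-\sum_{i\ge1}p_i$. For all $i\ge0$ set $\rho_i\leftarrow p_i-\sum_j(\Delta_{ij})_-$.
4. For each $j$, lay intervals $I^-_{ij}$ $(i=0,\dots,L)$ of lengths $(\Delta_{ij})_-$ end to end, starting at $0$, in the order of increasing $z_i$. Do the same with intervals $I^+_{ij}$ of lengths $(\Delta_{ij})_+$.
5. Give $(z_i,z_i,1)$ the weight $\rho_i$, and give $(z_i,z_k,\tau_j)$ the length of $I^-_{ij}\cap I^+_{kj}$ as its weight. Compare $u_4$ with the cumulative weights and deliver the triple so selected.

**Lemma 3.2:** *There is an absolute constant $L_0$ such that Algorithm TL delivers a basic triple for every $L\ge L_0$.*

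**Proof:** The null event that $z_0$ equals another $z_i$ is ignored. Below, $o(1)$ refers to $L\to\infty$ and is uniform in $u_0,\dots,u_3$, in all indices and in $z$. By (2.4), (3.1) and (Q2),

$$\frac L2\sum_{i\ge1,\ z_i\le z}\Delta_{ij}=\int_{-\infty}^zd(\varepsilon_j,y)\,dy+o(1),\qquad\text{and hence}\qquad \frac L2\Delta_{0j}=o(1) \tag{3.2}$$

by (2.5).

*A. Signs in the tails.* For $z\notin(-2,1)$, Lemma 2.2 (ii) gives

$$1+a^{3/2}|h|\le\tfrac{13}{12}+a^{3/2}|s|\le\left(1+\tfrac{13}{12\gamma}\right)a^{3/2}|s|.$$

Also $|d|\ge\kappa(1)\,g\,a^{3/2}|s|$. By (3.1), $\hat d$ has the sign of $d$ there once $L$ is large. Thus $\Delta_{ij}\le0$ for $z_i\le-2$, and $\Delta_{ij}\ge0$ for $z_i\ge1$.

*B. The weights $\rho_i$ are nonnegative.* Let $i\ge1$. If $z_i<0$, then $\rho_i=w_i\varphi(z_i)-\sum_j(\Delta_{ij})_+$. By A, therefore, $\rho_i=w_i\varphi(z_i)$ for $z_i\le-2$, and $\rho_i=w_if(1,z_i)$ for $z_i\ge1$.

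On $-2\le z\le1$ the Riemann sums $\frac2L\sum_j\hat d(\varepsilon_j,z;u_3)_\pm$ converge uniformly to $\int_1^\infty D_\pm\,da$. Hence

$$\rho_i/w_i=\rho(z_i)+o(1)\ \ (-2<z_i<0),\qquad \rho_i/w_i=f(1,z_i)-\tfrac1{10}+o(1)\ \ (0\le z_i<1).$$

Both are positive for large $L$. This follows from (2.6) and from $f(1,z)\ge f(1,1)>0.17$ on $[0,1]$.

Finally, (3.2), (Q2) and (2.5) give $\sum_{i\ge1}p_i=\int f(1,z)\,dz-\frac1{10}+o(1)$ and $\sum_j|\Delta_{0j}|=o(1)$. So $\rho_0=\frac1{10}+o(1)$.

*C. All jumps are upward.* The claim is that, for large $L$,

$$\sum_{i\ge0,\ z_i\le z}\Delta_{ij}\le0\qquad\text{for all }z\text{ and }j. \tag{3.3}$$

For $z\le-2$ this follows from A. For $z\ge1$ the sum equals $-\sum_{z_i>z}\Delta_{ij}$, and A applies again.

For each $\varepsilon\in[0,1]$ the function $d(\varepsilon,\cdot)$ has integral zero and changes sign once, from minus to plus. So $\int_{-\infty}^zd(\varepsilon,y)\,dy$ is strictly negative. Being continuous, it is bounded away from zero on the compact set $[0,1]\times[-2,1]$. Now (3.2) gives (3.3) for the remaining $z$.

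If $z_k<z_i$, then (3.3) at $z=z_k$ shows that $I^+_{kj}$ ends no later than $I^-_{ij}$ begins. If $k=i$, one of the two intervals has length zero. So every triple of positive weight has $\xi\le\eta$.

*D. The law of $Z(a)$.* Since $\sum_{i\ge0}\Delta_{ij}=0$, the two families of intervals in Step 4 partition the same interval. The triples with jump time $\tau_j$ that start at $z_i$ thus have total weight $(\Delta_{ij})_-$. Those that end at $z_i$ have total weight $(\Delta_{ij})_+$. All weights add up to $\sum p_i=1$. Given $u_0,\dots,u_3$, the probability of $Z(a)=z_i$ is

$$p_i(a)=\rho_i+\sum_{\tau_j\ge a}(\Delta_{ij})_-+\sum_{\tau_j<a}(\Delta_{ij})_+=p_i+\sum_{\tau_j<a}\Delta_{ij}.$$

Let $i\ge1$. Averaging first over $u_3$ and then over $u_2$, and using (2.5), turns $\sum_{\tau_j<a}\Delta_{ij}$ into $w_i(f(a,z_i)-f(1,z_i))$. It turns $\sum_j\Delta_{ij}$ into $w_i(\varphi(z_i)-f(1,z_i))$. In all three cases of Step 3, therefore,

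$$E\left(p_i(a)\mid u_1\right)=w_i\left(f(a,z_i)-\tfrac1{10}\mathbf 1_{[0,1)}(z_i)\right).$$

By (Q1), the points $z_1,\dots,z_L$ together contribute the density $f(a,\cdot)-\frac1{10}\mathbf 1_{[0,1)}$ to the law of $Z(a)$. It follows that $p_0(a)=1-\sum_{i\ge1}p_i(a)$ has expectation $\frac1{10}$. Since $p_0(a)$ does not involve $u_0$, the point $z_0$ contributes the density $\frac1{10}\mathbf 1_{[0,1)}$. The sum is exactly $f(a,\cdot)$. ∎

Taking $L=L_0$ proves the first assertion of the theorem. The algorithms below work with any basic triple, whether it comes from TL or from TR.

## 4. Gamma Distributions

**Algorithm GJ** (*One-Jump Method, $a\ge1$*)

1. Take a basic triple. If $a\le\tau$ set $z\leftarrow\xi$, otherwise set $z\leftarrow\eta$.
2. Deliver $X(a)\leftarrow\frac14\left(z+\sqrt{z^2+4a}\right)^2$.

The result is gamma $(a)$ by the definition of a basic triple. It increases strictly with $a$, because $Z(a)$ never decreases and (1.1) increases strictly in both arguments.

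**Algorithm GA** (*All Shapes, $a>0$*)

1. Obtain $X(a+1)$ from GJ and generate $u$.
2. Deliver $G(a)\leftarrow X(a+1)\,u^{1/a}$.

The product of independent gamma $(a+1)$ and beta $(a,1)$ variables is gamma $(a)$ [17]. Both factors are positive and increase with $a$, so $G(a)$ increases on $(0,\infty)$.

Neither the square root in GJ nor the power in GA can simply be dispensed with.

**Lemma 4.1:** *Let $Y(a)$ be computed from $a$ and from a random vector whose law does not depend on $a$. If a bounded number of arithmetic operations and comparisons is used, then $Y(a)$ cannot be gamma $(a)$ for all large $a$. If square roots are admitted as well, then $Y(a)$ cannot be gamma $(a)$ for all small $a>0$.*

**Proof:** Fix the random vector. In the first case $Y$ agrees with a rational function of $a$ for large $a$. So $(Y(a)-a)/\sqrt a$ tends to $0$ or to $\pm\infty$. Along the integers this contradicts the central limit theorem.

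In the second case $Y$ is a semialgebraic function of $a$. If it had the gamma law, it would almost surely be positive at all small $a=1/j$. Its Puiseux expansion at $0$ would then give $a\ln Y(a)\to0$ along this sequence. But for a gamma $(a)$ variable, $P(Y\le e^{-1/a})\to1/e$ as $a\to0$. ∎

## 5. Beta Distributions

As in [1], two gamma deviates give a beta deviate.

**Algorithm BJ** ($a,b>0$)

1. Obtain $G(a)$ and $G'(b)$ from independent runs of GA.
2. Deliver $G(a)/(G(a)+G'(b))$.

The quotient increases with $G(a)$ and decreases with $G'(b)$. Hence it increases with $a$ and decreases with $b$. On the range $a,b\ge1$ one may use GJ throughout and avoid both powers.

## 6. Poisson Distributions

A rounded normal deviate followed by a correction is the basis of the Poisson method in [3]. There the correction is computed from the Poisson probabilities for the given $\mu$. Here it is contained in the triple.

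**Algorithm PJ** (*Median Method, $\mu\ge0$*)

1. Take a basic triple. Set $r\leftarrow\sqrt\mu$, $A\leftarrow\mu-\xi r$ and $B\leftarrow\mu-\eta r$.
2. Deliver $N(\mu)\leftarrow\max\{0,\lfloor\max(B,\min(\tau,A))\rfloor\}$.

Since $B\le A$, this is formula (1.3).

**Lemma 6.1:** *$N(\mu)$ is the number of integers $k\ge1$ with $X(k)\le\mu$. It is Poisson $(\mu)$ distributed and nondecreasing in $\mu$.*

**Proof:** The case $\mu=0$ is trivial. For $k,y>0$ the function $(y-k)/\sqrt y$ increases strictly in $y$ and equals $z$ at $y=x(k,z)$. Hence

$$x(k,z)\le y\iff k\le y-z\sqrt y, \tag{6.1}$$

and the same holds with both inequalities reversed.

Because $\xi\le\eta$, one has $X(k)\le\mu$ exactly when $x(k,\eta)\le\mu$, or when both $k\le\tau$ and $x(k,\xi)\le\mu$. By (6.1) this means $k\le\max(B,\min(\tau,A))$. The first assertion follows, and with it the monotonicity. Finally,

$$P(N(\mu)\ge k)=P(X(k)\le\mu)=\int_0^\mu\frac{v^{k-1}e^{-v}}{(k-1)!}\,dv=\sum_{j\ge k}e^{-\mu}\frac{\mu^j}{j!}.\qquad∎$$

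In particular $P(N(\mu)\ne N(\nu))\le|\mu-\nu|$. With triples from TR, the formula reduces with probability above $3/4$ to $\max\{0,\lfloor\mu-\eta\sqrt\mu\rfloor\}$ for all $\mu$ at once.

## 7. Binomial Distributions

The beta method of [1] locates $p$ among $n$ uniform order statistics by repeated halving. With two basic triples, the corresponding search reduces to four quadratic equations. Put $q=1-p$, and for real $z,z'$ define

$$w=z\sqrt p+z'\sqrt q,\qquad r=\tfrac12\left(w+\sqrt{w^2+4(n+1)}\right),\qquad R(z,z')=pr^2-z\sqrt p\,r. \tag{7.1}$$

**Algorithm BQ** (*Four Quadratics, $n\ge1$, $0\le p\le1$*)

1. Take independent basic triples $(\xi,\eta,\tau)$ and $(\xi',\eta',\tau')$. Set $\sigma\leftarrow n-\lfloor\tau'\rfloor$.
2. Set $S\leftarrow\max\{R(\eta,\xi'),\ \min(\tau,R(\xi,\xi')),\ \min(\sigma,R(\eta,\eta')),\ \min(\tau,\sigma,R(\xi,\eta'))\}$.
3. Deliver $K(n,p)\leftarrow\min\{n,\max\{0,\lfloor S\rfloor\}\}$.

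**Lemma 7.1:** *$K(n,p)$ is binomial $(n,p)$ distributed and nondecreasing in $p$. Moreover, $K(n+1,p)-K(n,p)$ is always $0$ or $1$.*

**Proof:** Let $X$ and $X'$ be the functions (1.2) of the two triples. The main step is to show that, for integers $1\le k\le n$,

$$K(n,p)\ge k\iff qX(k)\le pX'(n+1-k). \tag{7.2}$$

For $p=0$ one has $R=0$ and $K=0$. For $p=1$ one has $R=n+1$ and $K=n$. So let $0<p<1$.

Fix $z,z'$. The equation $r^2-wr=n+1$ says that $n+1-R=qr^2-z'\sqrt q\,r$. By (6.1), each of the inequalities

$$x(k,z)\le pr^2,\qquad x(n+1-k,z')\ge qr^2$$

is therefore equivalent to $k\le R$. They hold together or fail together, so

$$q\,x(k,z)\le p\,x(n+1-k,z')\iff k\le R(z,z'). \tag{7.3}$$

Call $z=\eta$ admissible always, and $z=\xi$ admissible if $k\le\tau$. Call $z'=\xi'$ admissible always, and $z'=\eta'$ admissible if $n+1-k>\tau'$, that is, if $k\le\sigma$. Then $Z(k)$ is the smallest admissible $z$, and $Z'(n+1-k)$ is the largest admissible $z'$. The right side of (7.2) thus holds exactly when some admissible pair satisfies (7.3). This is the condition $k\le S$, and (7.2) is proved.

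The right side of (7.2) says that $X(k)/(X(k)+X'(n+1-k))\le p$. This quotient is beta $(k,n+1-k)$ distributed, like the $k$-th smallest of $n$ uniform deviates. So the event has the probability of at least $k$ successes in $n$ trials.

The inequality in (7.2) remains true when $p$ or $n$ is increased. If it holds for the pair $(k+1,n+1)$, then it holds for $(k,n)$, since $X(k)\le X(k+1)$. These facts give the monotonicity statements. ∎

## 8. Negative Binomial Distributions

A Poisson deviate whose mean is $(1-p)/p$ times an independent gamma $(a)$ deviate has the probabilities $\binom{a-1+k}{k}p^a(1-p)^k$. This is the mixture in Léger's algorithm NG in [1].

**Algorithm NJ** ($a>0$, $0<p\le1$)

1. Obtain $G(a)$ from GA.
2. Using an independent basic triple in PJ, deliver $N(G(a)(1-p)/p)$.

The argument of $N$ is nondecreasing in $a$ and nonincreasing in $p$. By Lemma 6.1 the same is true of the result. This establishes the last line of Table M and completes the proof of the theorem.
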